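\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\Ent}{\mathsf H}
\newcommand{\MI}{\mathsf I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ETP}{\mathrm{ETP}}
\newcommand{\EFP}{\mathrm{EFP}}
\newcommand{\EFN}{\mathrm{EFN}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\MDR}{\mathrm{MDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{The Limits of Watermark Localization\\ Beyond Coordinatewise Rules}
\author{Claude}
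\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watermark localization asks which tokens of an edited text still carry the watermark of a large language model. For the Gumbel-max watermark, Blanchet et al.\ showed that discovery is strictly harder than detection and that classification is impossible, provided that each token is judged by its own pivotal statistic. We determine how far rules that read all the pivots can go under the same assumptions, for sparse signals and away from boundary cases. Over the editing processes that these assumptions allow, each goal gains exactly one level. Discovery is attainable precisely in their detection region, and classification precisely in their discovery region. Here both goals include a vanishing realized false discovery proportion. Our examples have i.i.d.\ labels and are $1$-dependent. They use a cooperating editor who knows the key and a verifier who knows the process, and the classification example uses next-token distributions with a flat tail. The matching lower bounds hold for every editor allowed by the assumptions and every function of the pivots, and they do not use mixing. We then consider non-random next-token distributions and an editor who fixes the labels in advance. In that case no rule based on pivots classifies, and none finds asymptotically more signals than the expected number of watermarked non-dominant tokens. If the dominant probability tends to one, the coordinatewise discovery boundary also holds for all such rules.
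\end{abstract}

\section{Introduction}\label{sec:intro}

Text written by large language models (LLMs) is hard to tell from human writing. A watermark makes it recognizable by coupling each generated token to a pseudorandom variable that the holder of a key can recompute \cite{aaronson,kirchenbauer}. The evidence at a position is summarized by a pivotal statistic, whose law is known when the coupling is absent \cite{framework}. Editing destroys the coupling at many positions, so the verifier of an edited text faces a sparse mixture \cite{robust}.

Blanchet, Cai, Li, Liu, Long and Su \cite{source} asked when the surviving positions can be located. In their regime a text of length $n$ retains the watermark on a fraction $\eps\asymp n^{-p}$ of its positions. Each next-token prediction (NTP) distribution leaves mass $\Delta\asymp n^{-q}$ outside one dominant token, and the vocabulary has size $V\asymp n^\alpha$. They compare three goals: \emph{detection} of the watermark, \emph{discovery} of some surviving positions with few false claims, and \emph{classification} of nearly all of them. Away from boundary cases, detection is possible exactly when
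\begin{equation}\label{eq:kappa}
\kappa:=\max\{p+q,\;2p+q-\alpha\}<1.
\end{equation}
Discovery is possible exactly when $p<\alpha$ and $p+q<1$, and classification is never possible.

These statements concern different classes of procedures. The detector may use the whole pivot sequence, whereas the two localization results allow only \emph{coordinatewise} rules, which decide position $t$ from the pivot at $t$. What can be gained by combining positions is left open in \cite[Section~7]{source}. One might expect the answer to be nothing. The model assumes that the generated past changes the survival probability by at most a constant factor, and that the whole process mixes geometrically. So we ask: \emph{under these assumptions, what are the limits of discovery and classification when every decision may use every pivot?}

\subsection{Our Contributions}

Table~\ref{tab:main} gives the answer. We take $p>0$ throughout, and call a process \emph{admissible} if it satisfies the three assumptions of \cite{source}, recalled in Section~\ref{sec:assumption}. We use the error criteria of \cite{source}, and for both localization goals we also ask for a nonempty selection whose realized false discovery proportion vanishes. Remark~\ref{rem:fdp} explains where this matters.

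\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Rules & Editor & Discovery & Classification\\
\midrule
Coordinatewise \cite{source} & any admissible & $p<\alpha$, $p+q<1$ & never\\
All pivot rules & most favorable admissible & $\kappa<1$ & $p<\alpha$, $p+q<1$\\
All pivot rules & oblivious and admissible & $p<\alpha$, $p+q<1$ (if $q>0$) & never\\
\bottomrule
\end{tabular}
\caption{Attainable regions for $p>0$, away from boundary cases. The last two rows are proved in Theorems~\ref{thm:disc}--\ref{thm:obl}.}
\label{tab:main}
\end{table}

\paragraph{Examples that cross both boundaries.}
We construct admissible processes in which discovery is possible whenever detection is. For NTP distributions with a flat tail, we construct others in which classification is possible throughout the discovery region of \cite{source}. In both cases the labels are i.i.d., and the joint process of tokens, pseudorandom variables and labels is $1$-dependent. There are therefore no runs or segments to exploit. When $q>0$, almost all of the positions recovered in the second example hold dominant tokens, whose own pivots are asymptotically null.

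These editors know the key and cooperate with the verifier, and we do not offer them as models of human editing. They show that Theorems~4.2 and~4.3 of \cite{source} become false if the restriction to coordinatewise rules is dropped, even under a much stronger mixing assumption.

\paragraph{Matching lower bounds for all rules.}
Neither example can be pushed further.
\begin{itemize}
\item \textbf{Discovery boundary.} If $\kappa>1$, no function of the pivots achieves discovery for any admissible process. If $p>\alpha$, any successful rule must also look at least $n^{\kappa-o(1)}$ positions ahead. In particular, online rules cannot cross the boundary $p=\alpha$.
\item \textbf{Classification boundary.} If $p>\alpha$, no function of the pivots achieves classification for any admissible process, even where detection is possible. For $q>0$ we show that a classifier would let the verifier tell which extreme pivots belong to rare tokens, and that the pivots contain too little information for this.
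\end{itemize}

\paragraph{Optimality of coordinatewise rules for oblivious editors.}
Suppose that the NTP distributions are non-random and the labels are drawn before the text. If $\alpha+q>0$, every rule whose marginal false discovery rate is bounded away from one finds at most a fraction $(1+o(1))\Delta$ of the signals in expectation. The constant is sharp. Hence the method \texttt{SPOT} of \cite{source}, which is compared there with homogeneous coordinatewise rules, is within a constant factor of every pivot rule in this setting. For $q>0$, the discovery boundary of \cite{source} also extends to every pivot rule.

\subsection{Related Work}

\paragraph{Watermark detection and localization.}
The closest work is \cite{source}. We take from it the model, the regime and the question. It builds on the pivotal framework of \cite{framework}, the mixture model of \cite{robust} and the hierarchy of goals in \cite{caisun}. Methods that combine positions are available for contiguous watermarked passages \cite{segmenting,aol}. Recent work adds false discovery control for blocks or passages \cite{bell,fission} and simultaneous inference for watermark proportions \cite{simultaneous}. Chai and Wang \cite{chai} study what is lost by reducing the data to pivots when a proportion is estimated, and a loss of this kind also drives our classification lower bound. We know of no earlier result that determines the limits of unrestricted pivot rules under the assumptions of \cite{source}.

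\paragraph{Dependence in sparse inference.}
Dependence is known to help when the labels form a Markov chain \cite{suncai}, the noise is correlated \cite{halljin}, or the signals come in blocks \cite{kou}. Our examples have none of these features. They are closer in spirit to classical examples in which conditioning exposes long memory in a mixing process \cite{kaijser,ornstein}.

\paragraph{Techniques.}
Extracting a fair coin from an atomless observation goes back to \cite{dww}, and we combine it with additive secret sharing. Our classification example adapts block Markov superposition coding \cite{cover}, in which each block resolves the list left by the preceding one. The lower bounds use a martingale inequality from \cite{bercu}, the causal factorization behind directed information \cite{massey}, and the device of revealing a sparse random sample of hidden variables \cite{montanari}.

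\subsection{Organization of the Paper}
Section~\ref{sec:pre} recalls the watermark. Section~\ref{sec:method} describes the two constructions, and Section~\ref{sec:theory} states the assumptions and theorems. Section~\ref{sec:discuss} lists open cases. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}

\paragraph{The Gumbel-max watermark.}
At position $t$ the model forms an NTP distribution $P_t=(P_{t,w})_w$ on $V$ tokens. The pseudorandom variable $\zeta_t=(U_{t,w})_w$ has i.i.d.\ uniform entries, and the decoder is $\mathcal S(P_t,\zeta_t)=\arg\max_w(\log U_{t,w})/P_{t,w}$. A label $\theta_t\in\{0,1\}$ records whether the watermark survives. If $\theta_t=1$, the observed token is $w_t=\mathcal S(P_t,\zeta_t)$. If $\theta_t=0$, it is drawn from $P_t$ independently of $\zeta_t$. In both cases $w_t$ has law $P_t$. Let $\nu_{1,t}$ and $\nu_{0,t}$ be the corresponding laws of $X_t:=(w_t,\zeta_t)$. Their likelihood ratio is
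\begin{equation}\label{eq:Lambda}
\Lambda_t:=\frac{d\nu_{1,t}}{d\nu_{0,t}}(X_t)=\frac{\ind\{w_t=\mathcal S(P_t,\zeta_t)\}}{P_{t,w_t}} .
\end{equation}

\paragraph{Pivotal statistics.}
The pivot is $Y_t=U_{t,w_t}$. Under $\nu_{0,t}$ it is uniform and independent of $w_t$. Under $\nu_{1,t}$, given $w_t=w$, it has distribution function $y^{1/P_{t,w}}$, so its density is $f_t(y)=\sum_w y^{1/P_{t,w}-1}$ \cite{framework}. If one token has probability $1-\Delta$, then $y^{\Delta/(1-\Delta)}\le f_t(y)\le V$. Hence $\int(f_t-1)_+=\int(1-f_t)_+\le\Delta$, and
\begin{equation}\label{eq:f}
\int|f_t-1|\le2\Delta,\qquad \int(f_t-1)^2\le2V\Delta,\qquad \int f_t\log f_t\le\Delta(1+\log V).
\end{equation}
Given a threshold $\tau$, we put $\phi_t:=\ind\{Y_t>1-\tau\}$ and call position $t$ \emph{flagged} if $\phi_t=1$. The probability of a flag is $\tau$ under $\nu_{0,t}$ and at most $\tau+\Delta$ under $\nu_{1,t}$.

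\paragraph{Notation.}
We write $Y=Y_{1:n}$ and $Y_{<t}=Y_{1:t-1}$, and similarly for other sequences. Entropy and mutual information are $\Ent$ and $\MI$. Logarithms are natural and $0^0=1$. Constants in $\lesssim$ and $\asymp$ do not depend on $t$ or $n$, and $n$ is taken large.

\section{Method}\label{sec:method}

\subsection{Problem Formulation}

The signal set is $I=\{t:\theta_t=1\}$. A \emph{pivot rule} is any measurable map from $Y$ to a selected set $S\subseteq\{1,\dots,n\}$. It may depend on the law of the process, as may the coordinatewise rules in the lower bounds of \cite{source}. It has \emph{lookahead} $D$ if the event $\{t\in S\}$ is determined by the pivots up to position $t+D$.

The \emph{editor} is the mechanism that chooses the labels. The model of \cite{source} lets $\theta_t$ depend on earlier tokens and pseudorandom variables, and their Appendix~A gives an example of this kind. We call the process \emph{oblivious} if the $P_t$ are non-random and, given the whole vector $\theta$, the $X_t$ are independent with laws $\nu_{\theta_t,t}$.

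\subsection{Hiding Memory in the Pivots}

Fix non-random NTP distributions and a threshold $\tau$. Let $O_t=(w_t,\Lambda_t,\phi_t)$, which is a finite-valued summary of $X_t$. We design our editors in an auxiliary \emph{coin model}, in which the editor holds a private random seed. At time $t$, a fresh uniform variable $R_t\in[0,1)$ is announced. The editor then draws $\theta_t$ with a probability that depends on the seed and on $(R_{\le t},O_{<t},\theta_{<t})$. Finally $O_t$ is drawn from its law under $\nu_{\theta_t,t}$. The editor is \emph{balanced} at rate $\bar\eps$ if
\[
\PP(\theta_t=1\mid \text{seed},R_{<t},O_{<t},\theta_{<t})=\bar\eps\qquad\text{for all }t .
\]
This probability averages over the current coin $R_t$, so a balanced editor can have arbitrarily long memory. The next lemma makes that memory invisible to the mixing coefficients.

\begin{lem}[Hiding lemma]\label{lem:hide}
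Every balanced editor can be realized by a process $(X_t,\theta_t)_{t\le n}$ with the following properties.
\begin{enumerate}[(i)]
\item Given $(X_{<t},\theta_{\le t})$, the pair $X_t$ has law $\nu_{\theta_t,t}$.
\item The seed and $(\theta,R,O)$ have the same joint law as in the coin model. For $t\ge2$, the coin $R_t$ is a function of $Y_{<t}$.
\item $\PP(\theta_t=1\mid R_1,X_{<t})=\PP(\theta_t=1\mid R_{\le t},O_{<t})$.
\item The labels are i.i.d., and the process is $1$-dependent: $(X_s,\theta_s)_{s\le t}$ is independent of $(X_s,\theta_s)_{s\ge t+2}$ for every $t$.
\end{enumerate}
\end{lem}

The idea is that each pivot contributes an independent share to every later coin. The verifier has all the shares. To an observer who misses one position, all later coins are fresh. Below we use the digits of $R_t$ as a supply of finitely many independent random variables.

\subsection{Our Two Editors}\label{sec:editors}

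\paragraph{Editor A, for discovery.}
Let $\tau=n^{-(\alpha+q)}/2$, and cut the text into blocks of length $D=2\lceil n^\kappa\log^2n\rceil$. The coin $R_t$ supplies independent fair signs $\sigma_t(u)$, one for each position $u$. In each block the editor draws labels with probability $\eps$ until the first label $1$ appears, say at position $T$. For the rest of the block it uses probability $\eps(1+\sigma_t(T)/2)$. After the last full block it uses probability $\eps$.

Let $F$ be the set of flagged positions in the second half of a block. The verifier selects a position $u$ in the first half if
\begin{equation}\label{eq:ruleA}
\sum_{t\in F}\sigma_t(u)>\sqrt{8|F|\log n}.
\end{equation}

\paragraph{Editor B, for classification.}
Here the labels in a block form a random codeword. The codebook must be so large that an observer of the full data $X$ cannot predict the next label. The verifier sees less, and is left with a list of candidates. A second code, carried by the survival rate in the next block, identifies the right one.

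Let $\Delta\le1-\eta$ for a constant $\eta>0$. Put $C_0=13+1/\eta$, $M=e^{3(C_0+3)}$ and
\[
\tau=n^{-(\alpha+q)}\log^2n,\quad
\bar\eps=\frac{2\eps}{M+1},\quad
L=\Big\lceil\frac{\log^4n}{\bar\eps\Delta}\Big\rceil,\quad
J=L\bar\eps\Delta,\quad
\Gamma=J\log\frac{\sqrt M}{\eps}.
\]
Cut the text into blocks $b=1,2,\dots$ of length $L$. After the last full block, labels are drawn with probability $\bar\eps$. The seed consists of independent uniform messages
\[
k_b=(i_b,j_b)\in[N_1]\times[N_2],\quad b\ge0,\qquad N_1=\lceil e^{\Gamma-2J}\rceil,\quad N_2=\lceil e^{C_0J}\rceil .
\]
The coin $R_t$ supplies the following independent variables:
\begin{itemize}
\item a uniform $u_t(k)$ for each message $k$;
\item a multiplier $a_t(j)$ for each $j\in[N_2]$, equal to $1$ with probability $1/(M+1)$ and to $1/M$ otherwise;
\item an \emph{alarm}, which rings with probability $n^{-2}$.
\end{itemize}
For $t$ in block $b$, define the rate, the codewords and the posterior by
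\[
\eps_t=\eps\,a_t(j_{b-1}),\qquad \theta^*_t(k)=\ind\{u_t(k)\le\eps_t\},\qquad
\varpi_t(k)=\PP(k_b=k\mid\mathcal A_t),
\]
where $\mathcal A_t=\sigma(k_0,\dots,k_{b-1},R_{<t},O_{<t})$. Put $\pi^*_t=\sum_k\varpi_t(k)\theta_t^*(k)$. The editor follows the first case that applies.
\begin{enumerate}
\item \emph{Abandoned block.} If $\max_k\varpi_s(k)>n^{-2}$ at some time $s\le t$ of the block, draw $\theta_t$ with probability $\bar\eps$.
\item \emph{Regular step.} If the alarm is silent and $\eps_t/2\le\pi_t^*\le2\eps_t$, set $\theta_t=\theta^*_t(k_b)$.
\item \emph{Irregular step.} Otherwise draw $\theta_t$ with probability $z_t(k_b)$, where
\[
z_t(k)=\PP\big(\theta_t^*(k)=1\mid\mathcal A_t,\ \text{step $t$ is irregular}\big).
\]
\end{enumerate}
Cases 1 and 3 will be rare. They ensure that the assumptions hold almost surely.

The verifier estimates $j_{b-1}$ by the unique $j$ for which at least $J/3$ flagged positions of block $b$ have $a_t(j)=1$. Using the estimates of $j_{b-1}$ and $j_b$, it estimates $i_b$ by the unique $i$ for which $\theta^*_t(i,j_b)=1$ at all flagged positions of block $b$. It then selects the ones of the estimated codeword. It selects nothing in a block if one of these estimates is undefined or the codeword has more than $2L\bar\eps$ ones. It also selects nothing in the first block, the last full block and the remainder.

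\section{Theoretical Guarantees}\label{sec:theory}

\subsection{General Assumptions}\label{sec:assumption}

The following conditions correspond to Assumptions~4.1--4.3 of \cite{source}. Let $\FF_{t-1}=\sigma(X_{<t},P_{\le t})$ and $\GG_t=\FF_{t-1}\vee\sigma(\theta_{\le t})$.

\begin{asmp}[Generation and editing]\label{as:gen}
Given $\GG_t$, the pair $X_t$ has law $\nu_{\theta_t,t}$. There are constants $0<c\le C<\infty$ such that
\begin{equation}\label{eq:band}
c\,\eps\le\PP(\theta_t=1\mid\FF_{t-1})\le C\eps\quad\text{almost surely, for all }t.
\end{equation}
\end{asmp}

\begin{asmp}[Asymptotic regime]\label{as:reg}
For some $p\in(0,1]$, $q\in[0,1]$ and $\alpha\in[0,1)$, we have $\eps\asymp n^{-p}$, $\Delta\asymp n^{-q}$ and $V\asymp n^\alpha$. Also $\Delta\le1-\eta$ for a constant $\eta>0$. Each $P_t$ has a dominant token of probability $1-\Delta$. Every other token has probability $\gtrsim n^{-(\alpha+q)}$, and $\asymp n^\alpha$ of them, called light, have probability $\asymp n^{-(\alpha+q)}$.
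\end{asmp}

\begin{asmp}[Geometric mixing]\label{as:mix}
There are constants $C'<\infty$ and $\rho<1$ such that $|\PP(A\cap B)-\PP(A)\PP(B)|\le C'\rho^k$ whenever $k\ge1$, $A\in\FF_t\vee\sigma(\theta_{\le t})$ and $B\in\sigma(X_s,P_{s+1},\theta_s:s\ge t+k)$.
\end{asmp}

A process is \emph{admissible} if all three hold. In \cite{source} the remaining tokens, called the core, are subject to further restrictions. Our results hold with or without them. We call the NTP distributions \emph{flat} if every non-dominant token has probability $\asymp n^{-(\alpha+q)}$. For $\alpha>0$, flat distributions meet the restrictions of \cite{source} once a single token is designated as the core.

\subsection{Performance Measures}

Write $\ETP=\EE|S\cap I|$, $\EFP=\EE|S\setminus I|$ and $\EFN=\EE|I\setminus S|$. The marginal false discovery rate, the missed discovery rate and the false discovery proportion are
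\[
\mFDR=\frac{\EFP}{\EE|S|},\qquad \MDR=\frac{\EFN}{\EE|I|},\qquad \FDP=\frac{|S\setminus I|}{|S|\vee1}.
\]
By \eqref{eq:band}, $\EE|I|\asymp n\eps$.

\begin{defn}[Discovery and classification]\label{def:goals}
A sequence of rules achieves \emph{discovery} if $\PP(S\ne\emptyset)\to1$, $\mFDR\to0$, and $\FDP\to0$ in probability. It achieves \emph{classification} if in addition $\MDR\to0$.
\end{defn}

\begin{rem}[Comparison of definitions]\label{rem:fdp}
In \cite{source}, discovery does not involve the $\FDP$, and classification asks only for $\mFDR\to0$ and $\MDR\to0$. We ask for more because a general rule can make all its correct selections on one rare event, which then dominates the expectations. The change makes our examples stronger. Our lower bounds use it only when $p\le\alpha$ and $p+q>1$. For $p>\alpha$ they hold under the original definitions.
\end{rem}

\subsection{Statistical Limits and Phase Transitions}

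\paragraph{Discovery boundary.}
Once all pivots may be used, the assumptions no longer separate discovery from detection. Recall $\kappa$ from \eqref{eq:kappa}.

\begin{thm}[Discovery boundary for all pivot rules]\label{thm:disc}
Let Assumption~\ref{as:reg} hold.
\begin{enumerate}[(i)]
\item Let $\kappa<1$. For every non-random NTP sequence there are an admissible $1$-dependent process with i.i.d.\ labels and a pivot rule that achieves discovery. The rule has lookahead $O(n^\kappa\log^2n)$. With probability tending to one, it makes $\gtrsim n^{1-\kappa}/\log^2n$ selections and all of them are correct.
\item Let $\kappa>1$. Under Assumption~\ref{as:gen}, $\max_t\PP(\theta_t=1\mid Y)\to0$ in probability, and no pivot rule achieves discovery.
\item Let $p>\alpha$ and $0\le\gamma<\kappa$. Under Assumption~\ref{as:gen}, every pivot rule with lookahead at most $n^\gamma$ has $\ETP=o(\EE|S|)+o(1)$, and so fails to achieve discovery.
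\end{enumerate}
\end{thm}

When $p>\alpha$ and $\kappa>1$, part (iii) with $\gamma=1$ covers all pivot rules without reference to the $\FDP$.

\paragraph{Classification boundary.}
The line $p=\alpha$ reappears as the boundary for the strongest goal.

\begin{thm}[Classification boundary for all pivot rules]\label{thm:class}
Let Assumption~\ref{as:reg} hold.
\begin{enumerate}[(i)]
\item Let $p<\alpha$ and $p+q<1$. For every non-random flat NTP sequence there are an admissible $1$-dependent process with i.i.d.\ labels and a pivot rule that achieves classification. The constants in \eqref{eq:band} depend only on $\eta$.
\item Let $p>\alpha$ or $p+q>1$. Under Assumption~\ref{as:gen}, no pivot rule achieves classification.
\end{enumerate}
\end{thm}

The lower bounds in these two theorems allow random NTP distributions that depend on the history. They do not use Assumption~\ref{as:mix}.

\subsection{Optimality for Oblivious Editors}

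Editors A and B react to earlier pseudorandom variables. The last theorem shows what happens when the labels are fixed in advance. It covers, for example, every geometrically mixing label sequence with $\PP(\theta_t=1\mid\theta_{<t})\asymp\eps$.

\begin{thm}[Oblivious editors]\label{thm:obl}
Let the process be oblivious and satisfy Assumptions~\ref{as:gen} and~\ref{as:reg}.
\begin{enumerate}[(i)]
\item If $\alpha+q>0$, every sequence of pivot rules with $\limsup\mFDR<1$ satisfies
\begin{equation}\label{eq:power}
\ETP\le(1+o(1))\,\Delta\,\EE|I| .
\end{equation}
If the NTP distributions are flat and $p<\alpha$, a coordinatewise threshold rule attains this bound with $\mFDR\to0$.
\item No pivot rule achieves classification.
\item If Assumption~\ref{as:mix} holds, $q>0$ and $p>\alpha$, every pivot rule has $\ETP=o(\EE|S|)+o(1)$, and so fails to achieve discovery.
\end{enumerate}
\end{thm}

Part (iii) and Theorem~\ref{thm:disc}(ii) give the negative half of the last row of Table~\ref{tab:main} for discovery. The positive half is the threshold rule in the proof of \cite[Theorem~4.2]{source}. Its number of true discoveries is shown there to concentrate, so its $\FDP$ also vanishes. Under the hypotheses of \cite[Theorem~4.5]{source}, the proof of that theorem gives $\ETP\gtrsim n^{1-p-q}$ for \texttt{SPOT}, which is the order of \eqref{eq:power}.

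\section{Discussion}\label{sec:discuss}

We have determined how much the localization results of \cite{source} can be improved, under the assumptions of that paper, by using all pivots together. Discovery can reach the detection boundary, classification can reach the coordinatewise discovery boundary, and neither can go further. For oblivious editors with $q>0$, neither boundary moves. The hiding lemma explains the difference: a mixing assumption says little about an editor who can read the pseudorandom variables.

Several cases remain open. First, we do not treat $p=0$, the boundary lines, or $q=0$ in Theorem~\ref{thm:obl}(iii). Second, both examples use the slack $c<C$ in \eqref{eq:band}, and Editor B uses a large ratio $C/c$. We do not know whether classification has a threshold in this ratio. The examples also use real-valued pivots and exact knowledge of the NTP distributions, and we claim no adaptivity for them. Third, editors who read the text but lack the key lie between the two classes studied here, and their exact limits are unknown. Finally, all our lower bounds rely on \eqref{eq:band}. They do not apply to editors who violate it, for instance by leaving long watermarked passages intact.

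\clearpage
\appendix
\part*{Supplementary Material}

\section{Proofs of the Theoretical Guarantees}

We take the theorems in order, and prove each auxiliary lemma after the first theorem that uses it. We will need the Donsker--Varadhan inequality in the form
\begin{equation}\label{eq:DV}
\EE_Q e^{g}\le1\quad\Longrightarrow\quad \EE_P\,g\le\KL(P\|Q).
\end{equation}
We also record that for $\tau=n^{-(\alpha+q)}/2$,
\begin{equation}\label{eq:excess}
\nu_{1,t}(\phi_t=1)-\tau\ \ge\ \sum_{w\text{ light}}P_{t,w}\big[(1-\tau)-(1-\tau)^{1/P_{t,w}}\big]\ \gtrsim\ \Delta .
\end{equation}
Indeed, the left side is the same sum over all tokens, each term is nonnegative, and $1/P_{t,w}-1\gtrsim n^{\alpha+q}$ for light $w$.

\subsection{Proof of Theorem~\ref{thm:disc}: Discovery boundary}

\begin{proof}[Proof of part (i)]
Editor A is balanced at rate $\eps$, since the signs are fair. Its survival probabilities always lie in $[\eps/2,3\eps/2]$. Lemma~\ref{lem:hide} therefore yields an admissible $1$-dependent process with i.i.d.\ labels, in which \eqref{eq:ruleA} is a pivot rule with lookahead $D$. We analyze it in the coin model.

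Fix a block and a position $u$ in its first half. The event $T\ne u$ is determined by the first half. On this event the editor never uses the signs $\sigma_t(u)$ of the second half, so they are independent of $F$. By Hoeffding's inequality, $u$ is then selected with probability at most $n^{-4}$. Thus $\EFP\le n^{-3}$.

Since $\kappa\ge p$, we have $D\eps\to\infty$, so $T$ lies in the first half with probability $1-o(1)$. Condition on such a $T$. The variables $\sigma_t(T)\phi_t$ in the second half are independent. Their means are $\frac\eps2(\nu_{1,t}(\phi_t=1)-\tau)\gtrsim\eps\Delta$ by \eqref{eq:excess}, and $\EE\phi_t\lesssim\tau+\eps\Delta$. So their sum has mean $\gtrsim D\eps\Delta$, while its variance and $\EE|F|$ are $O(D(\tau+\eps\Delta))$. Moreover,
\[
\frac{(D\eps\Delta)^2}{D(\tau+\eps\Delta)}\asymp Dn^{-\kappa}\asymp\log^2n .
\]
The inequalities of Chebyshev and Markov now show that $T$ is selected with probability $1-o(1)$, uniformly over blocks. There are $\lfloor n/D\rfloor\asymp n^{1-\kappa}/\log^2n$ blocks, and the claim follows.
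\end{proof}

For the lower bounds, put $m_{t,s}=\PP(\theta_t=1\mid Y_{\le s})$. This is a martingale in $s$, and $m_{t,t-1}\le C\eps$ by \eqref{eq:band}. The key point is that one sequence bounds the increments for all $t$.

\begin{lem}[Posterior increments]\label{lem:incr}
Under Assumptions~\ref{as:gen} and~\ref{as:reg}, there are functions $b_s$ of $Y_{\le s}$ such that
\[
|m_{t,s}-m_{t,s-1}|\le b_s\ \text{ for all }t\le s,\qquad b_s\lesssim\eps V,\qquad \EE[b_s^2\mid Y_{<s}]\lesssim n^{-\kappa}.
\]
Moreover, put $W_{t,u}=\sum_{s=t}^u\big(b_s^2+\EE[b_s^2\mid Y_{<s}]\big)$. Then for all $t\le u$ and $y>0$,
\begin{equation}\label{eq:selfnorm}
\PP\big(m_{t,u}\ge C\eps+y^{1/4},\ W_{t,u}\le y\big)\le\exp(-y^{-1/2}/2).
\end{equation}
\end{lem}

\begin{proof}[Proof of part (ii)]
Take $y=n^{(1-\kappa)/2}$. Since $\EE W_{1,n}\lesssim n^{1-\kappa}=o(y)$, we have $W_{t,n}\le W_{1,n}\le y$ for all $t$ with probability $1-o(1)$. A union bound in \eqref{eq:selfnorm} gives $\max_tm_{t,n}\to0$ in probability. For any pivot rule,
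\[
\EE\frac{|S\cap I|}{|S|\vee1}=\EE\frac{\sum_{t\in S}m_{t,n}}{|S|\vee1}\le\EE\max_tm_{t,n}\to0 .
\]
Discovery would force the left side to tend to one.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $u=\min\{t+\lfloor n^\gamma\rfloor,n\}$, and take $y=n^{-a}$ with $0<a<\min\{2(p-\alpha),\kappa-\gamma\}$. We have $b_s^2\le\bar b$ for a number $\bar b\asymp n^{-2(p-\alpha)}$, and $\sum_{s=t}^u\EE[b_s^2\mid Y_{<s}]\lesssim n^{\gamma-\kappa}=o(y)$. Since $e^x\le1+2x$ on $[0,1]$, it follows that $\EE\exp(\sum_{s=t}^ub_s^2/\bar b)\le\exp(o(y)/\bar b)$. Hence $\PP(W_{t,u}>y)\le\exp(-y/(2\bar b))$. Together with \eqref{eq:selfnorm}, this shows that $m_{t,u}\le C\eps+y^{1/4}$ outside an event of probability at most $n^{-2}$. The event $\{t\in S\}$ is determined by $Y_{\le u}$, so
\[
\PP(t\in S\cap I)=\EE[\ind\{t\in S\}m_{t,u}]\le(C\eps+y^{1/4})\,\PP(t\in S)+n^{-2}.
\]
Summing over $t$ gives the bound on $\ETP$. If $\PP(S\neq\emptyset)\to1$, this bound forces $\mFDR\to1$.
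\end{proof}

\paragraph{Auxiliary proofs for Theorem~\ref{thm:disc}.}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Consider the conditional laws of $Y_t$ given each value of $O_t$, under $\nu_{0,t}$ and under $\nu_{1,t}$. These are finitely many atomless measures on $[0,1]$. By Lyapunov's convexity theorem, every Borel set can be split into two Borel sets that have equal mass under each of these measures. Repeated splitting produces a sequence of functions of $Y_t$ that are i.i.d.\ fair bits under each measure. Regrouping the bits gives a map $\psi_t:[0,1]\to[0,1)^{n-t}$ such that $\psi_t(Y_t)$ is uniform and independent of $O_t$, under both $\nu_{0,t}$ and $\nu_{1,t}$.

Draw the seed, $R_1$, and i.i.d.\ uniform shares $(\chi_{t,s})_{1\le t<s\le n}$, all independently. Put
\[
R_s=\sum_{t<s}\chi_{t,s}\pmod 1,\qquad s\ge2 .
\]
These coins are i.i.d.\ uniform. Run the coin model with them to obtain $\theta$ and $O$. Using fresh randomness, draw $X_t$ from $\nu_{\theta_t,t}$ conditioned on the value of $O_t$ and on $\psi_t(Y_t)=(\chi_{t,s})_{s>t}$. This gives (ii). The row $(\chi_{t,s})_{s>t}$ has not been used when $\theta_t$ and $O_t$ are drawn. So it is uniform and independent of $(X_{<t},\theta_{\le t},O_t)$, and (i) follows from the choice of $\psi_t$.

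For (iii), write the joint law of the seed, $R_1$, $\theta_{\le t}$ and $X_{<t}$ in time order. With respect to $\prod_{s<t}\nu_{0,s}$, the data contribute the factor $\prod_{s<t}\Lambda_s^{\theta_s}$. The remaining factors are the editor's probabilities. Every factor depends on $(R_1,X_{<t})$ only through $(R_{\le t},O_{<t})$, and so does the posterior of $\theta_t$.

For (iv), balance shows that the labels are i.i.d. Fix $t$ and $s\ge t+2$. Condition on the seed, on $(R_{<s},O_{<s},\theta_{<s})$, and on all $X_u$ with $u<s$ and $u\ne t+1$. The share $\chi_{t+1,s}$ affects only $X_{t+1}$ and variables from time $s$ on. It is therefore independent of these conditions, which determine all the other shares of $R_s$. Hence $R_s$ is conditionally uniform. By balance, $\theta_s$ is conditionally Bernoulli$(\bar\eps)$, and then $X_s$ has law $\nu_{\theta_s,s}$. Induction on $s$ shows that the pairs $(X_s,\theta_s)$, $s\ge t+2$, are independent of each other and of all pairs up to time $t$.
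\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incr}]
Given $\GG_s$, the pivot $Y_s$ has density $1+\theta_s(f_s-1)$. Define
\[
g_s(y)=\EE[\theta_s(f_s(y)-1)\mid Y_{<s}],\qquad \bar g_s(y)=\EE\big[\theta_s|f_s(y)-1|\,\big|\,Y_{<s}\big].
\]
Given $Y_{<s}$, the density of $Y_s$ is $1+g_s\ge1-C\eps\ge1/2$. For $t\le s$ the label $\theta_t$ is $\GG_s$-measurable, so Bayes' rule gives, at $y=Y_s$,
\[
m_{t,s}-m_{t,s-1}=\frac{\EE[(\theta_t-m_{t,s-1})\,\theta_s(f_s(y)-1)\mid Y_{<s}]}{1+g_s(y)} .
\]
We may thus take $b_s=\min\{1,\bar g_s(Y_s)/(1+g_s(Y_s))\}\le2C\eps V$. By \eqref{eq:f}, \eqref{eq:band} and Minkowski's inequality,
\[
\EE[b_s^2\mid Y_{<s}]\le\min\Big\{\int\bar g_s,\ 2\int\bar g_s^2\Big\}\lesssim\min\{\eps\Delta,\eps^2V\Delta\}\asymp n^{-\kappa}.
\]
The last claim follows as in \cite{bercu}. Write $d_s=m_{t,s}-m_{t,s-1}$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the process
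\[
\exp\Big\{\beta\sum_{s=t}^ud_s-\frac{\beta^2}2\sum_{s=t}^u\big(d_s^2+\EE[d_s^2\mid Y_{<s}]\big)\Big\}
\]
is a supermartingale in $u$. Markov's inequality with $\beta=y^{-3/4}$ gives \eqref{eq:selfnorm}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}: Classification boundary}

\begin{proof}[Proof of part (i)]
We analyze Editor B in the coin model. Note that $J\sim\log^4n$, that $n/L\to\infty$ because $p+q<1$, and that $L\tau\to0$ because $p<\alpha$. All estimates are uniform over blocks.

\medskip\noindent\textbf{Step 1: admissibility.}
Suppose the block has not been abandoned. Given $\mathcal A_t$ and $\eps_t$, the quantity $\pi^*_t$ is a sum of independent terms in $[0,n^{-2}]$ with mean $\eps_t\ge\eps/M\ge1/n$. By the Chernoff bound, it leaves $[\eps_t/2,2\eps_t]$ with probability at most $2e^{-n/8}$. Also $\PP(\theta_t^*(k)=1\mid\mathcal A_t)=\bar\eps$, and the alarm is independent of $\theta_t^*(k)$. Hence a step is irregular with conditional probability at most $2n^{-2}$, and
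\[
z_t(k)=\frac{n^{-2}\bar\eps+O(e^{-n/8})}{n^{-2}+O(e^{-n/8})}=(1+o(1))\,\bar\eps .
\]
Given the seed and the past, regularity depends only on $R_t$. By the definition of $z_t$, the label $\theta_t$ then has the same conditional mean as $\theta^*_t(k_b)$, namely $\bar\eps$. The same is true in an abandoned block, so the editor is balanced.

In the three cases, $\PP(\theta_t=1\mid\mathcal A_t,R_t)$ equals $\bar\eps$, $\pi_t^*$ and $(1+o(1))\bar\eps$, respectively. It therefore always lies in $[\eps/(2M),2\eps]$. Lemma~\ref{lem:hide} and the tower property give an admissible $1$-dependent process with i.i.d.\ labels, $c=1/(2M)$ and $C=2$. The verifier uses only flags and coins outside the first block, so it is a pivot rule.

\medskip\noindent\textbf{Step 2: with probability $1-o(1)$, all steps of a block are regular.}
By Step 1, an irregular step occurs with probability at most $2L/n^2=o(1)$. It remains to bound the probability of the event $A$ that the block is abandoned after only regular steps.

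Define the \emph{ideal block} by setting $\theta_t=\theta_t^*(k_b)$ throughout. Couple it with the real block so that they agree as long as the steps are regular. Given the seed, the steps of the ideal block are independent. Call $t$ a \emph{hit} if $\theta_t=1$ and $w_t$ is not dominant. In the ideal block, the expected number of hits with $\eps_t=\eps$ is $J/2$, and so is the expected number with $\eps_t=\eps/M$. Therefore
\begin{equation}\label{eq:Gamma}
\EE\sum_{t\text{ hit}}\log(1/\eps_t)=\Gamma .
\end{equation}

The posterior weight $\varpi_t(k_b)$ of the true message starts at $1/(N_1N_2)$. A regular step multiplies it by $\Lambda_t^{\theta_t}/(1-\pi_t^*+\pi_t^*\Lambda_t)$. This factor is at most
\begin{itemize}
\item $1/\pi^*_t\le2/\eps_t$ at a hit;
\item $1/(1-\Delta)\le e^{\Delta/\eta}$ if $\theta_t=1$ and $w_t$ is dominant;
\item $1/(1-\pi_t^*)\le e^{4\eps_t}$ if $\theta_t=0$ and $\Lambda_t=0$;
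\item $1$ if $\theta_t=0$ and $\Lambda_t\ne0$, since then $\Lambda_t\ge1$.
\end{itemize}
So its logarithm is at most
\[
x_t:=\ind\{t\text{ is a hit}\}\log(2/\eps_t)+\theta_t\Delta/\eta+4\eps_t\ind\{\Lambda_t=0\}\ \ge0 .
\]
We have $\nu_{0,t}(\Lambda_t=0)=1-\sum_wP_{t,w}^2\le2\Delta$. Thus, in the ideal block,
\[
\sum_t\EE x_t\le\Gamma+(\log2+1/\eta+8)J,\qquad x_t\lesssim\log n,\qquad\sum_t\EE x_t^2\lesssim J\log^2n .
\]
By Bernstein's inequality, $\sum_tx_t\le\Gamma+(10+1/\eta)J$ except with probability $\exp(-\Omega(\log^2n))$. On the other hand, $\log(N_1N_2)\ge\Gamma+(11+1/\eta)J$. Outside the exceptional event we therefore have $\varpi_t(k_b)\le e^{-J}<n^{-2}$ as long as all earlier steps are regular.

At the time of abandonment, some message has posterior weight above $n^{-2}$. By the definition of the posterior, it is the true message with conditional probability above $n^{-2}$. Hence $n^{-2}\PP(A)\le\exp(-\Omega(\log^2n))$, and $\PP(A)\to0$.

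\medskip\noindent\textbf{Step 3: decoding.}
We work in the ideal block. A position that is not a hit is flagged with probability at most $\tau/\eta$. By flatness, a hit is unflagged with probability $(1-\tau)^{1/P_{t,w_t}}\le\exp(-\Omega(\log^2n))$. So with probability $1-o(1)$ the flagged set $F$ equals the set of hits. The sum in \eqref{eq:Gamma} has variance $O(J\log^2n)=o(J^2)$. Chebyshev's inequality then gives, with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
|F|\le2J,\qquad |\{t\in F:a_t(j_{b-1})=1\}|\ge J/3,\qquad\prod_{t\in F}\eps_t\le e^{-\Gamma+J}.
\end{equation}
In particular, the true $j_{b-1}$ and $i_b$ pass the verifier's tests.

Condition on the seed, $F$ and the rates, and assume \eqref{eq:typical}. The variables $a_t(j)$ with $j\ne j_{b-1}$ and $u_t(k)$ with $k\neq k_b$ play no part in the ideal block, so they retain their law. Some wrong $j$ passes with probability at most $N_2\,2^{2J}M^{-J/3}\le2e^{-J}$, by the choice of $M$. Given the correct $j_{b-1}$ and $j_b$, some wrong $i$ passes with probability at most $N_1e^{-\Gamma+J}\le2e^{-J}$.

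\medskip\noindent\textbf{Step 4: error rates.}
Apply Steps 2 and 3 to blocks $b$ and $b+1$. The true codeword has a Binomial$(L,\bar\eps)$ number of ones, and $L\bar\eps\to\infty$. So with probability $1-o(1)$ the verifier selects exactly the signals of block $b$, and there are $(1+o(1))L\bar\eps$ of them. It never selects more than $2L\bar\eps$ positions in a block, and it ignores at most $3L=o(n)$ positions. Therefore $\EFP=o(n\bar\eps)$ and $\ETP=(1-o(1))n\bar\eps=(1-o(1))\EE|I|$. The labels are i.i.d., so $|I|/(n\bar\eps)\to1$ in probability. Markov's inequality, applied to $|S\setminus I|$ and $|I\setminus S|$, gives the remaining conditions of Definition~\ref{def:goals}.
\end{proof}

The converse rests on the following lemma. It says that the pivots, including future ones, reveal little more about a feature of $X_s$ than was predictable at time $s$. This holds even if the editor tries to communicate that feature.

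\begin{lem}[Future pivots reveal little about past data]\label{lem:marks}
Let Assumptions~\ref{as:gen} and~\ref{as:reg} hold. Let $K_s\in\{0,1\}$ be $\FF_s$-measurable, and put $r_s=\PP(K_s=1\mid Y_{\le s},K_{<s})$. Let $Z$ be a finite-valued random variable, and let $B$ be a set of positions determined by $(Y,Z)$. Then for every real $\beta$,
\[
\EE\sum_{s\in B}\big[\beta K_s-(e^\beta-1)r_s\big]\le\MI(K;Z\mid Y)+2C^2n\eps^2V\Delta .
\]
\end{lem}

\begin{proof}[Proof of part (ii)]
If $p+q>1$, then $\kappa>1$ and Theorem~\ref{thm:disc}(ii) applies. So let $p>\alpha$, which gives $\eps V\to0$. Suppose that a pivot rule has $\mFDR\to0$ and $\MDR\to0$. Then
\begin{equation}\label{eq:contra}
\EE|S|\lesssim n\eps,\qquad\EFP=o(n\eps),\qquad\EFN=o(n\eps).
\end{equation}

\medskip\noindent\textbf{Case 1: $q=0$.}
Let $K_s=\ind\{w_s\neq\mathcal S(P_s,\zeta_s)\}$, so that $K_s=1$ implies $\theta_s=0$. Under $\nu_{0,s}$, the joint density of $\{K_s=1\}$ and $Y_s=y$ is $1-\sum_wP_{s,w}\,y^{1/P_{s,w}-1}$. Since $q=0$, all $P_{s,w}$ are bounded away from one, so this density is $\gtrsim1$ for $y\le1/2$. Given $(Y_{<s},K_{<s})$, the label is $0$ with probability at least $1-C\eps$, and the density of $Y_s$ is at most $1+C\eps V\le2$. Hence $r_s\gtrsim1$ whenever $Y_s\le1/2$.

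Take $B=\{s\in S:Y_s\le1/2\}$. We have $\nu_{1,s}(Y_s\le1/2)\ge\eta\,2^{-1/\eta}$, so \eqref{eq:contra} gives $\EE|B|\gtrsim n\eps$. Lemma~\ref{lem:marks} with constant $Z$ and $\beta=-1$ yields
\[
\EFP\ge\EE\sum_{s\in B}K_s\ge(1-e^{-1})\,\EE\sum_{s\in B}r_s-o(n\eps)\gtrsim n\eps ,
\]
which contradicts \eqref{eq:contra}.

\medskip\noindent\textbf{Case 2: $q>0$.}
Now only a vanishing fraction of the positions is informative, and the rule could be wrong on all of them. We therefore replace $S$ by a set $B$ whose membership at $s$ is decided before $X_s$ is drawn.

\smallskip\noindent\emph{Revealing a sparse sample.}
Let $\omega=\min\{\MDR^{-1/2},\sqrt{\log n}\}\to\infty$ and $\lambda=\omega\Delta\to0$. Put $Z_s=\theta_s\chi_s$, where the $\chi_s$ are i.i.d.\ Bernoulli$(\lambda)$ and independent of the process. We bound $\Ent(Z\mid Y)$ by the cross-entropy against independent Bernoulli variables with mean $\lambda$ on $S$ and mean $\lambda\eps$ off $S$. This gives
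\begin{equation}\label{eq:HZ}
\Ent(Z\mid Y)\le\lambda\log(1/\lambda)\,\EE|I|+\mathcal E,\qquad
\mathcal E:=\lambda\,\EFN\log(1/\eps)+2\lambda(\EE|S|+n\eps).
\end{equation}
By \eqref{eq:contra} and the choice of $\omega$, we have $\mathcal E=o(n\eps\Delta\log n)$. Given $\theta$, the sample $Z$ is independent of the process, and $\Ent(Z\mid\theta)\ge\lambda\log(1/\lambda)\EE|I|$. So for any marks $K$ as in Lemma~\ref{lem:marks},
\begin{equation}\label{eq:MI}
\MI(K;Z\mid Y)\le\Ent(Z\mid Y)-\Ent(Z\mid\theta)\le\mathcal E .
\end{equation}

\smallskip\noindent\emph{The sample makes the labels predictable.}
Let $\pi_s=\PP(\theta_s=1\mid Y_{<s},Z_{<s})$, and write $\mathsf p$ for densities of pivots. The joint density of $(Y,Z)$ factors both as $\mathsf p(Y)\PP(Z\mid Y)$ and in time order. Taking expected logarithms, we obtain
\[
\sum_s\Ent(Z_s\mid Y_{<s},Z_{<s})=\Ent(Z\mid Y)+\sum_s\EE\log\mathsf p(Y_s\mid Y_{<s},Z_{\le s})-\EE\log\mathsf p(Y).
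\]
The last expectation is a relative entropy, so it is nonnegative. By convexity and \eqref{eq:f}, the middle sum is at most $\sum_s\EE[\theta_s\int f_s\log f_s]\lesssim n\eps\Delta\log n$. The left side is at least
\[
\sum_s\EE\Big[Z_s\log\frac1{\lambda\pi_s}\Big]=\lambda\log(1/\lambda)\,\EE|I|+\lambda\sum_s\EE\Big[\theta_s\log\frac1{\pi_s}\Big].
\]
Comparing with \eqref{eq:HZ} and dividing by $\lambda=\omega\Delta$, we find
\[
\sum_s\EE[\theta_s\log(1/\pi_s)]\lesssim n\eps\log n/\omega=o(n\eps\log n).
\]
Put $a=\min\{q,p-\alpha\}/2>0$ and $B=\{s:\pi_s\ge n^{-a}\}$. Two applications of Markov's inequality give
\begin{equation}\label{eq:B}
\EE|I\setminus B|=o(n\eps),\qquad\EE|B|\le n^a\,\EE|I| .
\end{equation}

\smallskip\noindent\emph{The set $B$ contains too many rare tokens.}
Take $\tau=n^{-(\alpha+q)}/2$ and $K_s=\phi_s\ind\{w_s\text{ is not dominant}\}$. The event $\{s\in B\}$ is measurable with respect to $\GG_s\vee\sigma(\chi)$, given which $X_s$ has law $\nu_{\theta_s,s}$. The sum in \eqref{eq:excess} is a lower bound for $\nu_{1,s}(K_s=1)$. Hence, by \eqref{eq:B} and $\tau\lesssim\Delta$,
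\[
\EE\sum_{s\in B}K_s\gtrsim\Delta\,\EE|I\cap B|\gtrsim n\eps\Delta,\qquad
\EE\sum_{s\in B}\phi_s\le\tau\,\EE|B|+\Delta\,\EE|I|\lesssim n^a\cdot n\eps\Delta .
\]
The joint density of a non-dominant token and $Y_s=y$ equals $\Delta$ under $\nu_{0,s}$ and is at most $V$ under $\nu_{1,s}$. Since $\sigma(Y_{<s},K_{<s})\subseteq\FF_{s-1}$, condition \eqref{eq:band} gives
\[
r_s\le\phi_s\,\frac{\Delta+C\eps V}{1-C\eps}\lesssim n^{-2a}\phi_s .
\]
Apply Lemma~\ref{lem:marks} with $\beta=a\log n$. Its left side is at least $\Omega(n\eps\Delta\log n)-O(n\eps\Delta)$. By \eqref{eq:MI} and $\eps V\to0$, its right side is $o(n\eps\Delta\log n)$. This is a contradiction.
\end{proof}

\paragraph{Auxiliary proof for Theorem~\ref{thm:class}.}

\begin{proof}[Proof of Lemma~\ref{lem:marks}]
Let $P$ be the law of $(Y,Z,K)$. Define $Q$ by first drawing $(Y,Z)$ from its true law, and then drawing $K_1,K_2,\dots$ in turn with success probabilities $r_s=r_s(Y_{\le s},K_{<s})$. Under $Q$ the set $B$ is fixed before the marks are drawn. Since $1+(e^\beta-1)r\le\exp((e^\beta-1)r)$, the exponential of the sum in the lemma has $Q$-mean at most one. By \eqref{eq:DV}, it suffices to bound $\KL(P\|Q)$.

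Factoring the law of $(Y,K)$ in time order gives
\[
\KL(P\|Q)=\MI(K;Z\mid Y)+\sum_s\EE\log\mathsf p(Y_s\mid Y_{<s},K_{<s})-\EE\log\mathsf p(Y),
\]
and $\EE\log\mathsf p(Y)\ge0$. The conditional density in the sum is $1+g$, where $g=\EE[\theta_s(f_s-1)\mid Y_{<s},K_{<s}]$. The conditioning variables are $\FF_{s-1}$-measurable, so \eqref{eq:band}, \eqref{eq:f} and Minkowski's inequality give $\int g^2\le2C^2\eps^2V\Delta$. Finally, $\int(1+g)\log(1+g)\le\int g^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obl}: Oblivious editors}

An oblivious editor cannot react to unlikely data, as Editor B does, and yet \eqref{eq:band} must hold for such data. This restricts the law of the labels.

\begin{lem}[Stability under tilting]\label{lem:tilt}
Under the hypotheses of Theorem~\ref{thm:obl}, there is $h_*\ge1$ with $h_*\asymp n^{\alpha+q}$ such that for all $t$ and all numbers $h_1,\dots,h_{t-1}\in[0,h_*]$,
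\[
\EE\Big[\theta_t\prod_{s<t}h_s^{\theta_s}\Big]\le C\eps\,\EE\Big[\prod_{s<t}h_s^{\theta_s}\Big].
\]
\end{lem}

\begin{proof}[Proof of parts (i) and (ii)]
Let $\alpha+q>0$ and put $h=\min\{1/\eps,h_*\}\to\infty$. For a fixed set $A$, apply Lemma~\ref{lem:tilt} to its elements in increasing order. This gives $\EE h^{|A\cap I|}\le(1+C\eps h)^{|A|}\le e^{C|A|}$. Now use \eqref{eq:DV}, with $Q$ the product of the laws of $\theta$ and $Y$:
\begin{equation}\label{eq:budget}
\ETP\cdot\log h-C\,\EE|S|\le\MI(\theta;Y)\le\sum_t\MI(\theta_t;X_t).
\end{equation}
The second inequality holds because the $X_t$ are independent given $\theta$, with laws $\nu_{\theta_t,t}$.

For any probability law $\nu$, we have $\MI(\theta_t;X_t)\le\EE\,\KL(\nu_{\theta_t,t}\|\nu)$. Choose
\[
\frac{d\nu}{d\nu_{0,t}}=\frac{1+\eps\Lambda_t\ind\{w_t\text{ is not dominant}\}}{1+\eps\Delta}.
\]
Then $\KL(\nu_{0,t}\|\nu)\le\eps\Delta$. Since $\Lambda_t\lesssim n^{\alpha+q}$, we have $\Lambda_t/(1+\eps\Lambda_t)\lesssim h$, and so
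\[
\KL(\nu_{1,t}\|\nu)\le\eps\Delta+(1-\Delta)\log\frac1{1-\Delta}+\Delta(\log h+O(1))\le\Delta(\log h+O(1)).
\]
The right side of \eqref{eq:budget} is therefore at most $\Delta\,\EE|I|\,(\log h+O(1))$. If $\limsup\mFDR<1$, then $\EE|S|\lesssim\ETP$, and dividing by $\log h$ proves \eqref{eq:power}.

For sharpness, select the flagged positions with $\tau=n^{-u}$, where $p+q<u<\alpha+q$. By flatness, a watermarked non-dominant token is flagged with probability $1-o(1)$. Thus $\ETP\ge(1-o(1))\Delta\EE|I|$, while $\EFP\le n^{1-u}=o(n\eps\Delta)$.

Since $\Delta\le1-\eta$, the bound \eqref{eq:power} rules out classification. If $\alpha=q=0$, then $p>\alpha$ and Theorem~\ref{thm:class}(ii) applies instead.
\end{proof}

\begin{proof}[Proof of part (iii)]
We give the verifier side information under which most positions say nothing about the labels. Mixing then separates the remaining ones.

\medskip\noindent\textbf{Step 1: blank positions.}
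Let $a=\min\{q,p-\alpha\}/2$ and $\delta=n^{-a}$. Write $f_{0,s}=1$ and $f_{1,s}=f_s$, and put $e_s=(1-\delta)\min\{1,f_s\}$. Given $(\theta,Y)$, independently declare position $s$ \emph{blank} with probability $e_s(Y_s)/f_{\theta_s,s}(Y_s)$. The joint density of being blank and of $Y_s$ is then $e_s$, whatever the label. So the set $A$ of non-blank positions is independent of $\theta$, and blank pivots are uninformative. Positions belong to $A$ independently, each with probability at most $\delta+\Delta\le2\delta$. For $s\in A$ the likelihood ratio of the label is
\[
h_s=\frac{f_s(Y_s)-e_s(Y_s)}{1-e_s(Y_s)}\le\frac V\delta\le h_* ,
\]
where the last inequality uses $a<q$. For $s\notin A$ put $h_s=1$.

\medskip\noindent\textbf{Step 2: nearly independent clusters.}
Fix $t$, and put $\ell=\lceil\log^3n\rceil$ and $k=\lceil\log n\rceil$. Cut $A\cup\{t\}$ into clusters at all gaps longer than $\ell$. A cluster with more than $k$ points contains $k$ points of $A$ whose successive gaps are at most $2\ell$. Such a cluster exists with probability at most $n(4\ell\delta)^{k-1}=o(n^{-2})$.

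Condition on a set $A$ with no such cluster. This does not change the law of $\theta$. The label vector of a cluster takes at most $2^k$ values. Applying Assumption~\ref{as:mix} to each value, we see that this vector and the labels of all later clusters are within total variation distance $2^kC'\rho^\ell$ of being independent. Let $\PP^\circ$ be the law in which, given $A$, the clusters receive independent label vectors with their true marginals, and the pivots are generated as before. Since $n2^kC'\rho^\ell=o(n^{-2})$, the laws of $(\theta_t,Y,A)$ under $\PP$ and $\PP^\circ$ differ by $o(n^{-2})$ in total variation.

\medskip\noindent\textbf{Step 3: the posterior within a cluster.}
Let $\mathcal C$ be the cluster containing $t$, and suppose that $|\mathcal C|\le k$. Treating the $h_s$ as constants,
\[
\PP^\circ(\theta_t=1\mid Y,A)=\frac{\EE[\theta_t\prod_{s\in\mathcal C}h_s^{\theta_s}]}{\EE[\prod_{s\in\mathcal C}h_s^{\theta_s}]} .
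\]
Insert the factors in increasing order of $s$. After those with $s<t$, the ratio is at most $C\eps$ by Lemma~\ref{lem:tilt}. By the same lemma, each further factor changes a ratio $m$ to at most $(m+C\eps h_s)/(1-C\eps)$. There are at most $k$ factors and $k\eps\to0$, so the final ratio is
\[
O(k\eps V/\delta)=O(n^{\alpha-p+a}\log n)=O(n^{-a}\log n).
\]
Returning to $\PP$, we obtain $\PP(t\in S\cap I)\le O(n^{-a}\log n)\,\PP(t\in S)+o(n^{-2})$, uniformly in $t$. Summing over $t$ completes the proof.
\end{proof}

\paragraph{Auxiliary proof for Theorem~\ref{thm:obl}.}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Choose a light token $v_s$ at each position, and let $h_*=\min_s1/P_{s,v_s}$. By obliviousness and \eqref{eq:Lambda}, the density of $X_{<t}$ with respect to $\prod_{s<t}\nu_{0,s}$ is $\EE[\prod_{s<t}h_s^{\theta_s}]$, evaluated at $h_s=\Lambda_s$. This density times $\PP(\theta_t=1\mid\FF_{t-1})$ is the left side of the claimed inequality. So \eqref{eq:band} gives the inequality at every value of $(\Lambda_s)_{s<t}$ that has positive probability under $\prod_{s<t}\nu_{0,s}$. (If the density vanishes there, both sides are zero.) These values include all vertices of the box $\prod_{s<t}[0,1/P_{s,v_s}]$. Both sides are affine in each $h_s$, so the inequality extends to the whole box, which contains $[0,h_*]^{t-1}$.
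\end{proof}

\end{document}
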